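\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,mathrsfs,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{exmp}{Example}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Psym}{P_{\mathrm{fail,sym}}}
\newcommand{\Pblk}{P_{\mathrm{fail,block}}}

\begin{document}
\title{Erasure Decoding of Locally Recoverable Codes with Fixed Locality: The Role of Symbol Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a locally recoverable code (LRC) with locality $r$ and availability $t$, each symbol can be rebuilt from any one of $t$ disjoint sets of at most $r$ other symbols. Ly, Soljanin, and Whiting analyzed majority-logic decoding (MLD) of binary linear LRCs under random noise and proposed the study of $q$-ary codes. Their erasure bound is valid over every alphabet. We determine how far it can be improved when the decoder is optimal and the code is the worst one, linear or not, with $\ell$-bit symbols. For fixed $r\ge2$ and fixed erasure probability $p\in(0,1)$, the worst-case symbol failure probability is
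\[
\e^{o(t)}\min_{0\le\rho\le1}\ \ell^{\rho}\Bigg(\sum_{j=1}^{r}\binom rj p^j(1-p)^{r-j}\Big(\frac jr\Big)^{\rho}\Bigg)^{t},
\]
uniformly in $\ell$. For blocklength $n$ and $\ell=n^{b+o(1)}$, this gives the sharp availability $\tau^*(b)\ln n$ above which every LRC has vanishing block failure probability. For small $b$ the constant is $(1+b)/\ln(1/p)$. It equals the constant guaranteed by MLD exactly when $b$ is at least an explicit finite value. The same formulas hold on the $q$-ary symmetric channel when $\ell\ge t^5$. The extremal codes replicate each message bit at random locations, and the matching bound comes from a fractional-moment inequality for conditional entropy.
\end{abstract}

\section{Introduction}
A locally recoverable code (LRC) lets a storage system rebuild a lost symbol from a few surviving ones~\cite{Gopalan}. If every symbol has $t$ disjoint \emph{recovery sets} of size at most $r$, the code is said to have \emph{locality} $r$ and \emph{availability} $t$~\cite{WZ,Rawat,TBF}. These two parameters also limit the probability of losing data. Suppose that symbols are erased independently with probability $p$. Then a given symbol has no intact recovery set with probability at most
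\begin{equation}
\label{eq:mld}
\big(1-(1-p)^r\big)^t .
\end{equation}
This is the erasure bound in the analysis of majority-logic decoding (MLD) by Ly, Soljanin, and Whiting~\cite[Prop.~1]{LSW}. They deduce that, for fixed $r$ and $p$, availability $t=\omega(\log n)$ suffices to decode a block of length $n$. They also show that almost all erasure patterns of weight $n(1-\epsilon)$ are corrected, with $\epsilon=O((\log n/t)^{1/r})$, and prove analogous results for bit flips. Their paper treats binary linear codes and closes by proposing the study of $q$-ary ones.

The proof of~\eqref{eq:mld} uses neither linearity nor the size of the alphabet. This matters for storage, where a symbol is the content of a whole node and may have many more bits than there are nodes. However, MLD uses only the recovery sets of the symbol that it is decoding, although the symbols in those sets are protected as well. We therefore ask what $r$, $t$, and the symbol size guarantee for the \emph{best} decoder. For fixed $r$ and $p$ we find the exact exponent. It moves continuously from that of a repetition code, for small symbols, to that of~\eqref{eq:mld}, for large ones.

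Several earlier lines of work are close to this question. Mazumdar~\cite{Mazumdar} studied the rates that the best LRCs achieve on noisy channels, whereas we seek a guarantee for every LRC. Dumer, Kovalev, and Pryadko~\cite{DKP} obtained thresholds for all LDPC families of logarithmic distance by counting irreducible clusters. Their bounds rely on linearity and weaken as the check weight grows. The entropies of an arbitrary code form a polymatroid, a viewpoint applied to LRCs in~\cite{WFH}. Extending a result of Karger for matroids~\cite{Karger}, C\u{a}linescu, Chekuri, and Vondr\'ak~\cite{CCV} showed that a random subset spans an integer polymatroid once its density exceeds a constant times the logarithm of the rank divided by a strength parameter; see also~\cite[Lem.~2]{CCZ}. Their logarithm is the precursor of our dependence on symbol size. The strength can be much smaller than the availability, however: for the simplex code it is $O(t/\log t)$. These results do not determine the exponent that we seek.

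We borrow several ideas. Our construction rests on the observation, familiar from the work on copysets~\cite{Copysets}, that scattering replicas at random makes the loss of \emph{some} item likely. The upper bound uses the sampling idea of Katz and Trevisan~\cite{KT}, exposure in random order as in~\cite{Karger,CCV}, and Gallager's fractional moments~\cite{Gallager}. Random errors are treated by verification, in the spirit of Luby and Mitzenmacher~\cite{LM}. The main new steps are Lemmas~\ref{lem:core} and~\ref{lem:decay}. The first reduces the decoding of one symbol, in a code of any length, to a self-contained problem on $o(t)$ symbols. The second shows that the fractional moments of the remaining entropy decay essentially as fast as they do for random replication.

\subsection*{Contributions}
Throughout, $r\ge2$ is fixed, symbols have $\ell$ bits, and codes need not be linear.
\begin{itemize}
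\item \textbf{The exact worst-case erasure exponent:} For fixed $p\in(0,1)$, we determine the largest symbol failure probability of optimal decoding up to a factor $\e^{o(t)}$, uniformly in $\ell$. Theorem~\ref{thm:construction} gives the construction and Theorem~\ref{thm:upper} the matching bound.

\item \textbf{Random errors on large symbols:} If $\ell\ge t^5$, the worst-case exponent on the $q$-ary symmetric channel equals the one on the erasure channel (Theorem~\ref{thm:qsc}).

\item \textbf{A sharp availability threshold:} For fixed $p$ and $\ell=n^{b+o(1)}$, we find the availability $\tau^*(b)\ln n$ needed to guarantee block decoding from erasures (Theorem~\ref{thm:threshold}). The guarantee that follows from~\eqref{eq:mld} can be improved in its leading constant if and only if $b$ is below an explicit value $b_2(r,p)$.

\item \textbf{Limits on the correctable weight:} For $\ln n\ll t\le\sqrt n$, some codes need a fraction of order $\min\{(\ln n/t)^{1/r},\ \ln(n\ell)/t\}$ of their symbols to survive. This order suffices for every code if $t\le(\ln n)^{1+1/(r+1)^2}$ or if the first term attains the minimum (Theorem~\ref{thm:weight}).
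\end{itemize}
These results concern failure probability, and we make no claim about decoding complexity. They do not cover the binary symmetric channel.

Section~\ref{sec:def} defines the codes and channels and introduces the extremal family. Section~\ref{sec:analysis} contains the theorems and their proofs. Section~\ref{sec:numerics} evaluates the threshold for a few parameters, and Section~\ref{sec:conclusion} lists what remains open.

We write $\log$ and $\ln$ for logarithms to the bases $2$ and $\e$, and $[n]=\{1,\dots,n\}$. Entropy $H$ is measured in bits. For a vector $X$ and a set $A$ of coordinates, $X_A$ is the restriction of $X$ to $A$, and $A+v$ stands for $A\cup\{v\}$. If $A$ is a random set, $H(X_i\mid X_A)$ is evaluated at its realization and is thus a random variable. A random set of \emph{density} $\eta$ contains each element independently with probability $\eta$.

\section{Locally Recoverable Codes over General Alphabets}
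\label{sec:def}
We first fix the class of codes and then the measures of performance.

\subsection{Codes with Availability}
Let $\Sigma$ be an alphabet of size $q=2^\ell$, where $\ell\ge1$ is an integer.

\begin{definition}
A code $\mathscr C\subseteq\Sigma^n$ is an \emph{$(r,t)_a$-LRC with $\ell$-bit symbols} if every $i\in[n]$ has pairwise disjoint recovery sets $R^{1,i},\dots,R^{t,i}\subseteq[n]\setminus\{i\}$, each of size at most $r$, such that for every $j\in[t]$ the symbol $c_i$ of a codeword $\mathbf c$ is a function of $\mathbf c_{R^{j,i}}$.
\end{definition}

The codes of~\cite{LSW} are the linear codes with $\ell=1$. We fix the recovery sets and write
\[
N(A)=\bigcup_{i\in A}\ \bigcup_{j\in[t]}R^{j,i},
\qquad\text{so that}\qquad |N(A)|\le rt|A| .
\]
Let $B_a(i)$ be the set of coordinates reached from $\{i\}$ by at most $a$ applications of $N$. Then $|B_a(i)|\le(rt+1)^a$. A set \emph{repairs} a coordinate $v$ if it contains a recovery set of $v$.

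\subsection{Channels and Decoders}
A uniformly random codeword $X$ is transmitted. An independent random set $U\subseteq[n]$ of density $1-p$ is received intact. The $q$-ary erasure channel $\mathrm{QEC}(p)$ erases the other symbols. The $q$-ary symmetric channel $\mathrm{QSC}(p)$ replaces them by independent uniform elements of $\Sigma$ and does not reveal $U$.

Let $\Pblk$ be the least error probability of any estimator of $X$. Let $\Psym$ be the maximum, over $i\in[n]$, of the least error probability of any estimator of $X_i$. Thus $\Pblk\le n\Psym$. A receiver can turn the QEC into the QSC by filling in the erasures at random, so lower bounds for the QEC also hold for the QSC. On the QEC, MLD reads the symbol off any intact recovery set, and hence $\Psym$ is at most~\eqref{eq:mld}.

\begin{exmp}[Transversal codes]
\label{ex:transversal}
Partition $r(t+1)$ coordinates into groups $G_0,\dots,G_t$ of size $r$. A \emph{transversal} is a set with exactly one coordinate in each group. Given transversals $S_1,\dots,S_\ell$, encode a message $\mathbf u\in\mathbb F_2^\ell$ by
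\[
c_v=\big(u_a\,\mathbf 1[v\in S_a]\big)_{a\in[\ell]}\in\mathbb F_2^\ell .
\]
The symbols of each group sum to $\mathbf u$. Hence the $t$ groups that do not contain $v$ are recovery sets of $v$, and the code is an $\mathbb F_2$-linear $(r,t)_a$-LRC. The bit $u_a$ is lost exactly when all of $S_a$ is erased.

For $\ell=1$, data is lost with probability $p^{t+1}$. For $\ell=r^{t+1}$ we may use every transversal. Data is then lost whenever each group contains an erasure, which has probability $(1-(1-p)^r)^{t+1}$.
\end{exmp}

\section{Analysis of Worst-Case Decoding Capability}
\label{sec:analysis}
We show that transversal codes with random transversals have the worst exponent among all LRCs with the same parameters. We treat erasures first, then errors, and then draw the consequences for whole blocks.

\subsection{One-Step versus Optimal Decoding}
For $0\le\rho\le1$ define
\begin{equation}
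\label{eq:gamma}
g_\rho(p)=\sum_{j=1}^{r}\binom rj p^j(1-p)^{r-j}\Big(\frac jr\Big)^{\rho},
\qquad
\Gamma=\min_{0\le\rho\le1}\ \ell^{\rho}g_\rho(p)^t .
\end{equation}
As $\rho$ increases, $g_\rho(p)$ decreases from $g_0(p)=1-(1-p)^r$ to $g_1(p)=p$. The choice $\rho=0$ in~\eqref{eq:gamma} gives the MLD bound~\eqref{eq:mld}. The choice $\rho=1$ gives $\ell p^t$, the union bound for $\ell$ bits with $t$ copies each. In all cases $\Gamma\ge p^t$. Our error terms are expressed through
\[
\kappa=\frac1{(r+1)^2},\qquad \Delta_t=t^{1-\kappa}\ln t=o(t).
\]

\subsection{Erasure Channel ($\mathrm{QEC}$): The Construction}
\begin{theorem}[\textbf{Lower bound for every decoder}]
\label{thm:construction}
For all $r\ge2$, $t,\ell\ge1$, and $0<p<1$, there is an $\mathbb F_2$-linear $(r,t)_a$-LRC of length $r(t+1)$ with $\ell$-bit symbols such that, on both $\mathrm{QEC}(p)$ and $\mathrm{QSC}(p)$,
\[
r\,\Psym\ \ge\ \Pblk\ \ge\ \frac p4\,r^{-\sqrt{t+1}/2}\,\Gamma .
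\]
\end{theorem}

\begin{proof}
In Example~\ref{ex:transversal}, choose $S_1,\dots,S_\ell$ independently and uniformly. Let $J_j$ be the number of erasures in $G_j$, and put $\pi=\prod_{j=0}^t(J_j/r)$. Given the erasures, each $S_a$ is completely erased with probability $\pi$. Some $S_a$ is therefore completely erased with probability $1-(1-\pi)^\ell\ge\frac12\min\{1,\ell\pi\}$. By averaging, there is a fixed choice of transversals for which
\begin{equation}
\label{eq:loss}
\Pr[\text{some $S_a$ is completely erased}]\ \ge\ \tfrac12\,\E\min\{1,\ell\pi\}.
\end{equation}
On this event some message bit is independent of the channel output, so every decoder fails with conditional probability at least $1/2$. The bound on $\Pblk$ now follows from Lemma~\ref{lem:tilt}. Finally, $\Pblk\le r\Psym$ because the $r$ symbols of $G_0$ determine the codeword.
\end{proof}

\begin{lemma}[Exponential tilting]
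\label{lem:tilt}
If $J_0,\dots,J_t$ are independent $\mathrm{Bin}(r,p)$ variables and $\pi=\prod_j(J_j/r)$, then $\E\min\{1,\ell\pi\}\ge p\,r^{-\sqrt{t+1}/2}\,\Gamma$.
\end{lemma}

\begin{proof}
On the event $\pi>0$ let $Z=\ln(\ell\pi)$, and put
\[
M(\rho)=\E\big[\e^{\rho Z}\,\mathbf 1[\pi>0]\big]=\ell^\rho g_\rho(p)^{t+1}\ \ge\ p\,\Gamma .
\]
Fix a minimizer $\rho$ of $M$ on $[0,1]$. Let $\widetilde\E$ denote expectation under the law with density $\e^{\rho Z}\mathbf 1[\pi>0]/M(\rho)$. Under this law the $J_j$ are independent with values in $[r]$. Hence $Z$ has variance at most $(t+1)(\ln r)^2/4$, and its mean is $\mu=M'(\rho)/M(\rho)$.

By minimality, $\mu>0$ forces $\rho=0$, and $\mu<0$ forces $\rho=1$. The $1$-Lipschitz function $\gamma(z)=\max\{\rho z,(\rho-1)z\}$ therefore vanishes at $\mu$. Since $\min\{1,\e^z\}=\e^{\rho z-\gamma(z)}$, Jensen's inequality gives
\[
\E\min\{1,\ell\pi\}=M(\rho)\,\widetilde\E\,\e^{-\gamma(Z)}
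\ge M(\rho)\,\e^{-\widetilde\E|Z-\mu|}
\ge M(\rho)\,r^{-\sqrt{t+1}/2}. \qedhere
\]
\end{proof}

\subsection{Erasure Channel ($\mathrm{QEC}$): The Matching Bound}
\begin{theorem}[\textbf{Upper bound for every code}]
\label{thm:upper}
Fix $r\ge2$ and $p_0\in(0,1)$. For all $t\ge2$, $\ell\ge1$, and $p\in[p_0,1)$, every $(r,t)_a$-LRC with $\ell$-bit symbols, of any length, satisfies
\[
\Psym\le\Gamma\,\e^{O(\Delta_t)}\qquad\text{on }\mathrm{QEC}(p).
\]
The implied constant depends only on $r$ and $p_0$.
\end{theorem}

In this subsection and the next, all implied constants depend only on $r$ and $p_0$. Since $\Gamma\ge p_0^t$, bounded values of $t$ can be absorbed in these constants, so we assume that $t$ is sufficiently large. Put
\[
K=1+\ln(1/p_0),\qquad \eta=t^{-\kappa},\qquad m=\lceil4K\eta t\rceil,\qquad B(i)=B_{2m}(i).
\]
Note that $|B(i)|\le\e^{O(\Delta_t)}$. Let $\mathcal A_i$ be the family of subsets of $B(i)$ of size at most $t^3$, and define
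\[
h_i(U)=\min\big\{H(X_i\mid X_A):\ A\in\mathcal A_i,\ A\subseteq U\big\}.
\]
The restriction to $\mathcal A_i$ will be needed only for the QSC.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If the largest atom of a distribution is $\mu$, then its entropy is at least $\log(1/\mu)\ge1-\mu$. Consider the decoder that outputs the most likely value of $X_i$ given $X_{U\cap B(i)}$. Its failure probability is therefore at most $\E\min\{1,h_i(U)\}$, which is at most $\E[h_i(U)^\rho]$ for each $\rho\in(0,1]$. Apply Proposition~\ref{prop:moment} below and take the infimum over $\rho$. By continuity at $\rho=0$,
\begin{equation}
\label{eq:local}
\E\min\{1,h_i(U)\}\le\Gamma\,\e^{O(\Delta_t)},
\end{equation}
which proves the theorem.
\end{proof}

\begin{proposition}[Fractional moments of the residual entropy]
\label{prop:moment}
In the setting above, let $X$ have any distribution on $\mathscr C$. For all $i\in[n]$ and $0<\rho\le1$,
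\[
\E\big[h_i(U)^\rho\big]\le\ell^\rho g_\rho(p)^t\,\e^{O(\Delta_t)} .
\]
\end{proposition}

The proof spends a small part of the intact symbols on isolating a small piece of the code, in the following sense.

\begin{definition}
A set $T\subseteq[n]$ is a \emph{core relative to} $U_0\subseteq[n]$ if $T\cup U_0$ repairs every $v\in N(T)$.
\end{definition}

\begin{proof}[Proof of Proposition~\ref{prop:moment}]
We always have $h_i(U)\le\ell$. If $p\ge1-\eta$, the claim follows from $g_\rho(p)^t\ge p^t\ge\e^{-2\eta t}$. Otherwise put $p'=p/(1-\eta)<1$ and write $U=U_0\cup U_1$, where $U_0$ and $U_1$ are independent random sets of densities $\eta$ and $1-p'$.

By Lemma~\ref{lem:core} below, except with probability $\e^{-Kt}\le g_\rho(p)^t$, there is a core $T$ relative to $U_0$ with $i\in T\subseteq B_{2m-2}(i)$ and $k:=|T|\le3rm$. The exceptional event contributes at most $\ell^\rho g_\rho(p)^t$ to the expectation. Condition on any other value of $U_0$, fix such a core, and put
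\[
V=U_0\cap N(N(T)),\qquad A=U_1\cap N(T).
\]
The set $T\cup V$ repairs every $v\in N(T)$. The set $V\cup A$ lies in $U\cap B(i)$ and has at most $k(rt+r^2t^2)\le t^3$ elements. Hence $h_i(U)\le H(X_T\mid X_{V\cup A})$, and Lemma~\ref{lem:decay} below gives
\[
\E\big[h_i(U)^\rho\bigm|U_0\big]\le p_0^{-1}(1+rtk)^k\,k\,\ell^\rho g_\rho(p')^t .
\]
A termwise comparison in~\eqref{eq:gamma} shows that $g_\rho(p')\le(1-\eta)^{-r}g_\rho(p)$. Since $k=O(\eta t)$ and $\eta t\ln t=\Delta_t$, the claim follows.
\end{proof}

\begin{lemma}[Small cores exist]
\label{lem:core}
Let $i\in[n]$, and let $U_0$ be a random set of density $\eta$. With probability at least $1-\e^{-Kt}$, there is a core $T$ relative to $U_0$ with $i\in T\subseteq B_{2m-2}(i)$ and $|T|\le3rm$.
\end{lemma}

\begin{proof}
Put $\alpha=\eta^{r+1}=t^{-1/(r+1)}$ and $L=\lceil1/(2\alpha)\rceil\le1/\alpha$. Note that $\alpha^rt=1/\alpha$.

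\emph{Sampling.} We claim that for every set $D\ni i$ with $|D|\le t^2$ there is a set $T(D)$ with the following properties:
\begin{enumerate}
\item $i\in T(D)\subseteq D$ and $|T(D)|\le1+2\alpha|D|$;
\item every $v\in N(D)$ has a family $\mathcal R(D,v)$ of $L$ recovery sets $R$ with $R\cap D\subseteq T(D)$.
\end{enumerate}
Indeed, let $Q\subseteq[n]$ be a random set of density $\alpha$. The number of recovery sets of $v$ contained in $Q$ stochastically dominates $\mathrm{Bin}(t,\alpha^r)$. By the Chernoff bound, it is less than $1/(2\alpha)$ with probability at most $\e^{-1/(8\alpha)}$. Since $|N(D)|\le rt^3$, with probability $1-o(1)$ this number is at least $L$ for all $v\in N(D)$. By Markov's inequality, $|Q\cap D|\le2\alpha|D|$ with probability at least $1/2$. Choose $Q$ with both properties and let $T(D)=(Q\cap D)+i$. We fix all the sets $T(D)$ and families $\mathcal R(D,v)$ before drawing $U_0$.

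\emph{Exploration.} Start from $D_0=\{i\}$ and perform the following step for $a=0,\dots,m-1$. If $T(D_a)$ is a core relative to $U_0$, stop. Otherwise choose $v_a\in N(T(D_a))\subseteq N(D_a)$ that is not repaired by $T(D_a)\cup U_0$, and let
\[
D_{a+1}=D_a\cup\bigcup_{R\in\mathcal R(D_a,v_a)}R .
\]
At all times $D_a\subseteq B_{2a}(i)$ and $|D_a|\le1+rm/\alpha=O(t^{1+r\kappa})$. In particular $|D_a|\le t^2$, so the process is well defined. If it stops, it has found a core in $B_{2m-2}(i)$ that contains $i$ and has size at most $1+2\alpha+2rm\le3rm$.

\emph{Probability of not stopping.} If the process does not stop, then by property 2),
\begin{equation}
\label{eq:witness}
R\setminus D_a\not\subseteq U_0\qquad\text{for all }0\le a<m\text{ and }R\in\mathcal R(D_a,v_a).
\end{equation}
There are at most $(rt^3)^m$ possible sequences $(v_0,\dots,v_{m-1})$, and each one determines all the sets $D_a$. For a fixed sequence, the $mL$ sets $R\setminus D_a$ in~\eqref{eq:witness} are pairwise disjoint: those of step $a$ come from disjoint recovery sets and lie in $D_{a+1}\setminus D_a$. Each has at most $r$ elements, so~\eqref{eq:witness} has probability at most $(1-\eta^r)^{mL}$. Since $\eta^rL\ge1/(2\eta)$, the process fails to stop with probability at most
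\[
\big(rt^3\e^{-1/(2\eta)}\big)^m\le\e^{-m/(4\eta)}\le\e^{-Kt}. \qedhere
\]
\end{proof}

\begin{lemma}[Entropy decay on a core]
\label{lem:decay}
Let $X$ have any distribution on $\mathscr C$. Let $T,V\subseteq[n]$ with $|T|=k\ge1$, and suppose that $X_{N(T)}$ is a function of $X_{T\cup V}$. Let $A$ be a random subset of $N(T)$ of density $1-p'$, where $0<p'<1$. Then, for $0<\rho\le1$,
\[
\E\big[H(X_T\mid X_{V\cup A})^\rho\big]\le\frac1{p'}\,(1+rtk)^k\,(k\ell)^\rho\,g_\rho(p')^t .
\]
\end{lemma}

\begin{proof}
Pad the recovery sets of the elements of $T$ to size exactly $r$, using distinct new coordinates that hold a constant. This changes no entropy. Let $W$ be the union of the padded sets, and extend the random set $A$ to $W$ with the same density. We will reveal this set gradually and follow a potential function.

\emph{Step 1: An entropy inequality.} For $F\subseteq T$ and any $A\subseteq W$, put
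\[
Y_F(A)=H(X_T\mid X_{V\cup F\cup A}).
\]
For $v\in W$ and $x\in T$, both $X_v$ and $X_x$ are functions of $X_{T\cup V}$. Hence
\begin{align*}
Y_F(A)-Y_F(A+v)&=H(X_v\mid X_{V\cup F\cup A}),\\
Y_F(A)-Y_{F+x}(A)&=H(X_x\mid X_{V\cup F\cup A}).
\end{align*}
Let $R$ be a recovery set of $x$ with $d=|R\setminus A|\ge1$. Since $X_R$ determines $X_x$, the second quantity is at most the sum of the first over $v\in R\setminus A$. Equivalently,
\[
\sum_{v\in R\setminus A}Y_F(A+v)\le(d-1)Y_F(A)+Y_{F+x}(A).
\]
The function $z\mapsto z^\rho$ is increasing, concave, and subadditive. It follows that
\begin{equation}
\label{eq:entropy}
\sum_{v\in R\setminus A}Y_F(A+v)^\rho\le d\Big(\frac{d-1}{d}\Big)^{\rho}Y_F(A)^\rho+d^{1-\rho}\,Y_{F+x}(A)^\rho .
\end{equation}

\emph{Step 2: Continuous time.} Give the elements of $W$ independent exponential clocks of rate $1$, and let $A_s$ be the set of elements whose clocks have rung by time $s$. At time $s_1=\ln(1/p')$, this set has density $1-p'$. For a function $f(s,A)$ that is Lipschitz in $s\in[0,s_1]$, put
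\[
\mathcal Lf(s,A)=\partial_sf(s,A)+\sum_{v\in W\setminus A}\big(f(s,A+v)-f(s,A)\big).
\]
Then $\E f(s,A_s)$ is Lipschitz in $s$, with derivative $\E\,\mathcal Lf(s,A_s)$ almost everywhere.

For $0\le d\le r$, let $\phi_d(s)=\E[J^\rho]$, where $J\sim\mathrm{Bin}(d,\e^{s-s_1})$. Differentiating the binomial law gives $\phi_d'=d(\phi_d-\phi_{d-1})$ for $d\ge1$, and clearly $\phi_{d-1}\le\phi_d$. Put $\psi_0=0$ and $\psi_d=d^{-\rho}\phi_d\in[0,1]$ for $d\ge1$. Then, for $d\ge1$,
\begin{equation}
\label{eq:psi}
\psi_d'=d\,\psi_d-d\Big(\frac{d-1}d\Big)^{\rho}\psi_{d-1},
\qquad
\psi_{d-1}\le\phi_{d-1}\le d^\rho\psi_d .
\end{equation}
Moreover $\psi_r(0)=g_\rho(p')$, and $\psi_d(s_1)=1$ for $d\ge1$. For $x\in T$ define
\[
\Psi_x(s,A)=\prod_{j=1}^t\psi_{|R^{j,x}\setminus A|}(s).
\]

\emph{Step 3: One symbol.} We claim that, for all $F\subseteq T$ and $x\in T\setminus F$,
\begin{equation}
\label{eq:drift}
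\mathcal L\big(Y_F^\rho\Psi_x\big)\le rt\,Y_{F+x}^\rho\Psi_x .
\end{equation}
A coordinate outside the recovery sets of $x$ makes a nonpositive contribution to the left side, since revealing it leaves $\Psi_x$ unchanged and cannot increase $Y_F$. We group the other terms, including those of the time derivative, by recovery set. A recovery set contained in $A$ contributes zero. Consider a recovery set $R$ with $d=|R\setminus A|\ge1$, and let $\Pi$ be the product of the other $t-1$ factors of $\Psi_x$. By~\eqref{eq:psi} and~\eqref{eq:entropy}, the contribution of $R$ is
\begin{align*}
&\Pi\Big[Y_F(A)^\rho\,(\psi_d'-d\,\psi_d)+\psi_{d-1}\sum_{v\in R\setminus A}Y_F(A+v)^\rho\Big]\\
&\qquad=\Pi\,\psi_{d-1}\Big[\sum_{v\in R\setminus A}Y_F(A+v)^\rho-d\Big(\frac{d-1}d\Big)^\rho Y_F(A)^\rho\Big]\\
&\qquad\le\Pi\,\psi_{d-1}\,d^{1-\rho}\,Y_{F+x}(A)^\rho\ \le\ r\,\Psi_x\,Y_{F+x}(A)^\rho .
\end{align*}
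Summing over the $t$ recovery sets proves~\eqref{eq:drift}.

\emph{Step 4: All symbols.} Different elements of $T$ may have unrelated recovery sets. We combine them by taking a minimum. Define
\[
f_F=Y_F^\rho\,\min_{x\in T\setminus F}\Psi_x ,
\]
where the empty minimum is $1$. Note that $f_T=0$. Let $F\ne T$, let $s\in(0,s_1)$ be a point at which $f_F(\cdot,A)$ is differentiable, and let $x$ attain the minimum at $(s,A)$. We have $f_F\le Y_F^\rho\Psi_x$ everywhere, with equality at $(s,A)$. At this point the two time derivatives agree, and so
\[
\mathcal Lf_F\le\mathcal L\big(Y_F^\rho\Psi_x\big)\le rt\,Y_{F+x}^\rho\Psi_x\le rt\,f_{F+x}.
\]
The last inequality holds because $\Psi_x$, being the minimum over $T\setminus F$, is at most the minimum over $T\setminus(F+x)$.

Put $\lambda=rtk$ and $\Xi=\sum_{F\subseteq T}\lambda^{|F|}f_F$. For all $A$ and almost all $s$,
\[
\mathcal L\Xi\le rt\sum_{F\subseteq T}\lambda^{|F|}\sum_{x\in T\setminus F}f_{F+x}
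=\frac{rt}{\lambda}\sum_{F\subseteq T}|F|\,\lambda^{|F|}f_F\le\Xi .
\]
Gr\"onwall's inequality and the bound $Y_F\le k\ell$ now give
\[
\E\,\Xi(s_1,A_{s_1})\le\e^{s_1}\,\Xi(0,\varnothing)\le\frac1{p'}(1+\lambda)^k(k\ell)^\rho g_\rho(p')^t .
\]
Finally, given $A$, let $F$ be the set of those $x\in T$ that have a padded recovery set inside $A$. Then $Y_F(A)=Y_\varnothing(A)$, and $\Psi_x(s_1,A)=1$ for every $x\in T\setminus F$. Hence $\Xi(s_1,A)\ge f_F(s_1,A)=Y_\varnothing(A)^\rho$, and the lemma follows.
\end{proof}

\begin{remark}[Linear codes over larger fields]
Suppose that $\Sigma=\mathbb F^{\ell'}$ for a finite field $\mathbb F$, and that $\mathscr C$ is $\mathbb F$-linear. For uniform $X$, the entropy $h_i(U)$ is an integer multiple of $\log|\mathbb F|$. Thus $\Pr[h_i(U)>0]\le\E[(h_i(U)/\log|\mathbb F|)^\rho]$, and Theorem~\ref{thm:upper} holds with the sub-packetization $\ell'$ in place of $\ell$. In particular, a large field does not by itself lower the exponent of a scalar linear code.
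\end{remark}

\subsection{$q$-ary Symmetric Channel ($\mathrm{QSC}$)}
A large random symbol is unlikely to be consistent with the symbols around it. Proposition~\ref{prop:moment} makes this test reliable enough to preserve the exponent, even for nonlinear codes.

\begin{theorem}[\textbf{Errors on large symbols}]
\label{thm:qsc}
Under the assumptions of Theorem~\ref{thm:upper}, suppose also that $\ell\ge t^5$. Then $\Psym\le\Gamma\,\e^{O(\Delta_t)}$ on $\mathrm{QSC}(p)$.
\end{theorem}

\begin{proof}
Let $\mathbf y$ be the received word. \emph{Accept} a coordinate $v$ if there is a set $A\in\mathcal A_v$ with $v\notin A$ such that, under the distribution of the codeword,
\[
\Pr[X_A=\mathbf y_A]>0\qquad\text{and}\qquad\Pr[X_v=y_v\mid X_A=\mathbf y_A]\ge2^{-\ell/2}.
\]

Suppose that $v\notin U$. Then $y_v$ is uniform and independent of the other received symbols. Each set $A$ leads to acceptance for at most $2^{\ell/2}$ values of $y_v$. Also $|\mathcal A_v|\le(|B(v)|+1)^{t^3}\le2^{t^4}$. Thus $v$ is accepted with probability at most $2^{t^4-\ell/2}\le p^t$.

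Now condition on a set $U$ that contains $v$, and let $A$ attain the minimum in $h_v(U\setminus\{v\})$. If $v$ is rejected, then the conditional probability of the actual value of $X_v$, given $X_A$, is below $2^{-\ell/2}$. The negative logarithm of this probability is nonnegative and has mean $H(X_v\mid X_A)$. By Markov's inequality, rejection has probability at most $2h_v(U\setminus\{v\})/\ell$. The set $U\setminus\{v\}$ is independent of the event $v\notin U$, which has probability $p$. Hence Proposition~\ref{prop:moment} with $\rho=1$ gives
\[
\E\,h_v(U\setminus\{v\})\le p^{-1}\,\E\,h_v(U)\le\ell\,p^t\,\e^{O(\Delta_t)} .
\]

Each coordinate is therefore misclassified with probability at most $p^t\e^{O(\Delta_t)}$. To decode $X_i$, erase the rejected coordinates of $B(i)$ and apply the decoder from the proof of Theorem~\ref{thm:upper}, with an arbitrary output if no codeword fits. If no coordinate of $B(i)$ is misclassified, the output is the same as on the erasure channel. By~\eqref{eq:local}, the failure probability is at most
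\[
\Gamma\,\e^{O(\Delta_t)}+|B(i)|\,p^t\,\e^{O(\Delta_t)}\le\Gamma\,\e^{O(\Delta_t)}. \qedhere
\]
\end{proof}

\begin{remark}[Arbitrary stored data]
The proofs of Theorems~\ref{thm:upper} and~\ref{thm:qsc} work for every distribution of $X$, with the same constants. By the minimax theorem, each symbol therefore has a randomized decoder that meets the same bound for \emph{every} transmitted codeword.
\end{remark}

\subsection{Block Decoding and Correctable Weights}
Put $E(\rho)=\ln(1/g_\rho(p))>0$ and, for $b\ge0$, define
\begin{equation}
\label{eq:tau}
\tau^*(b)=\min_{0\le\rho\le1}\frac{1+\rho b}{E(\rho)} .
\end{equation}

\begin{theorem}[\textbf{Sharp availability threshold}]
\label{thm:threshold}
Fix $r\ge2$, $0<p<1$, $b\ge0$, and $\tau>0$. Let $n\to\infty$ with $\ell=n^{b+o(1)}$ and $t=(\tau+o(1))\ln n$.
\begin{enumerate}
\item If $\tau>\tau^*(b)$, then every sequence of $(r,t)_a$-LRCs of length $n$ with $\ell$-bit symbols has $\Pblk\to0$ on $\mathrm{QEC}(p)$. The same holds on $\mathrm{QSC}(p)$ if $\ell\ge t^5$, which is automatic for $b>0$ and large $n$.
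\item If $\tau<\tau^*(b)$, then some sequence of $\mathbb F_2$-linear codes with these parameters has $\Pblk\to1$ on both channels.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $n\Gamma=n^{\theta+o(1)}$, where $\theta=\min_\rho\,(1+\rho b-\tau E(\rho))$. This exponent is negative for $\tau>\tau^*(b)$ and positive for $\tau<\tau^*(b)$. Since $\Delta_t=o(\ln n)$, the first statement follows from Theorems~\ref{thm:upper} and~\ref{thm:qsc} and the bound $\Pblk\le n\Psym$.

For the second, take the direct sum of $\lfloor n/(r(t+1))\rfloor=n^{1-o(1)}$ copies of the code of Theorem~\ref{thm:construction}. Set the remaining symbols to zero; any sets serve as recovery sets for them. Each copy has block failure probability at least $n^{\theta-1-o(1)}$. The copies are independent, so their optimal success probabilities multiply. The product is at most $\e^{-n^{\theta-o(1)}}$, which tends to zero.
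\end{proof}

\begin{remark}[Three regimes]
\label{rm:regimes}
The function $E$ is increasing and, by H\"older's inequality, concave. The derivative of the ratio in~\eqref{eq:tau} has the sign of $bE(\rho)-(1+\rho b)E'(\rho)$, which is therefore nondecreasing in $\rho$. Put
\[
b_1=\frac{E'(1)}{E(1)-E'(1)},\qquad b_2=\frac{E'(0)}{E(0)} .
\]
Both are positive and finite, since $E'>0$ and $E(1)-E'(1)\ge E(0)>0$. The minimum in~\eqref{eq:tau} is attained at $\rho=1$ if and only if $b\le b_1$, and at $\rho=0$ if and only if $b\ge b_2$. Thus
\[
\tau^*(b)=\frac{1+b}{\ln(1/p)}\quad(b\le b_1),
\qquad\qquad
\tau^*(b)=\tau_{\mathrm{MLD}}:=\frac{-1}{\ln\big(1-(1-p)^r\big)}\quad(b\ge b_2),
\]
and the minimizer is interior for $b_1<b<b_2$. The constant $\tau_{\mathrm{MLD}}$ is what~\eqref{eq:mld} and the union bound of~\cite{LSW} give. Optimal decoding strictly improves this guarantee when $b<b_2$. When $b\ge b_2$, no decoder improves it.
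\end{remark}

We finally let the erasure probability approach $1$, as in~\cite[Thm.~5]{LSW}.

\begin{theorem}[\textbf{Weight of correctable erasure patterns}]
\label{thm:weight}
Fix $r\ge2$. Let $n\to\infty$ with $t/\ln n\to\infty$, $t\le\sqrt n$, and any $\ell=\ell(n)$. Put
\[
\epsilon_0=\min\Big\{\Big(\frac{\ln n}{t}\Big)^{1/r},\ \frac{\ln(n\ell)}{t}\Big\}.
\]
There are constants $c,C>0$, depending only on $r$, with the following properties.
\begin{enumerate}
\item For some $\mathbb F_2$-linear $(r,t)_a$-LRCs of length $n$ with $\ell$-bit symbols, a fraction $1-o(1)$ of the erasure patterns of any given weight $w\ge n(1-c\epsilon_0)$ are uncorrectable.
\item Suppose that $\Delta_t\le\ln(n\ell)$, or that the first term attains the minimum in $\epsilon_0$. Then, for every code with these parameters, optimal decoding from a uniformly random erasure pattern of any given weight $w\le n(1-C\epsilon_0)$ fails with probability $o(1)$.
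\end{enumerate}
\end{theorem}

\begin{proof}
Note that $\epsilon_0\to0$ and $n\epsilon_0\to\infty$. If $\epsilon$ is a constant multiple of $\epsilon_0$, then the number of intact symbols on $\mathrm{QEC}(1-\epsilon)$ lies between $\epsilon n/2$ and $2\epsilon n$ with probability $1-o(1)$. Both the fraction of uncorrectable patterns and the optimal failure probability are nondecreasing in the weight. It therefore suffices to work on $\mathrm{QEC}(1-\epsilon)$, with $\epsilon=2c\epsilon_0$ for the first statement and $\epsilon=C\epsilon_0/2$ for the second.

For the first statement take $\epsilon=\epsilon_0/(24r^2)$, and let $\pi$ be as in the proof of Theorem~\ref{thm:construction}. Then
\[
\Pr[\pi>0]=(1-\epsilon^r)^{t+1}\ge\e^{-4t\epsilon^r}\ge n^{-1/6}.
\]
Since $\Pr[J_j<r\mid J_j\ge1]\le r\epsilon$, we also have
\[
\E\big[\ln(1/\pi)\bigm|\pi>0\big]\le(t+1)\,r\epsilon\ln r\le\tfrac1{12}\ln(n\ell).
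\]
By Markov's inequality, with conditional probability at least $1/2$ we have $\pi\ge(n\ell)^{-1/6}$, and hence $\ell\pi\ge n^{-1/6}$. By~\eqref{eq:loss}, some transversal code loses data with probability at least $n^{-1/3}/4$. The direct sum of $\lfloor n/(r(t+1))\rfloor=\Omega(\sqrt n)$ copies, padded with zeros, loses data with probability $1-o(1)$.

For the second statement,~\eqref{eq:mld} and Theorem~\ref{thm:upper} with $p_0=1/2$ give
\[
\Pblk\le\min\big\{n\,\e^{-t\epsilon^r},\ n\ell\,\e^{-t\epsilon+O(\Delta_t)}\big\}.
\]
For sufficiently large $C$, the term corresponding to the minimum in $\epsilon_0$ tends to zero.
\end{proof}

If $\ln\ell\ge t^{1-1/r}(\ln n)^{1/r}$, the first term attains the minimum. In the range of Theorem~\ref{thm:weight}, the order $(\log n/t)^{1/r}$ obtained in~\cite{LSW} is then optimal among all decoders. If $t\le(\ln n)^{1+\kappa}$, the condition $\Delta_t\le\ln(n\ell)$ holds for all $\ell$ once $n$ is large. In that case the theorem gives the optimal order for every symbol size.

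\section{Numerical Evaluation}
\label{sec:numerics}
Table~\ref{tab:values} evaluates the formulas of Remark~\ref{rm:regimes}. These are asymptotic constants. Our error term $\Delta_t/t$ decays slowly, so they should not be read as finite-length estimates.

\begin{table}[ht]
\centering
\caption{The threshold constant at its two extremes, and the transition points.}
\label{tab:values}
\begin{tabular}{cc|cccc}
$r$ & $p$ & $\tau^*(0)$ & $b_1$ & $b_2$ & $\tau_{\mathrm{MLD}}$\\
\hline
2 & 0.1 & 0.43 & 0.37 & 0.40 & 0.60\\
2 & 0.5 & 1.44 & 1.00 & 1.61 & 3.48\\
4 & 0.2 & 0.62 & 1.66 & 2.19 & 1.90\\
4 & 0.5 & 1.44 & 3.56 & 11.21 & 15.49
\end{tabular}
\end{table}

For $r=4$ and $p=0.5$, the symbol size changes the required availability by a factor of more than ten. For $r=2$ and $p=0.1$, symbols of $n^{0.4}$ bits already make the MLD guarantee optimal.

\section{Conclusion}
\label{sec:conclusion}
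For fixed locality and erasure probability, random replication across groups has the worst erasure exponent among all LRCs with given availability and symbol size. This determines how much optimal decoding adds to the guarantee of MLD, and shows that the gain in the leading constant disappears at a symbol size polynomial in the blocklength. Our results leave open the exponent on the symmetric channel for $\ell<t^5$, and the correctable weight outside the range of Theorem~\ref{thm:weight}. It would also be useful to know whether the exponent of Theorem~\ref{thm:qsc} can be attained by an efficient decoder for linear array codes.

\end{document}
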